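# Sure Screening via RKHS Embeddings: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening by *sup*-HSIC ranks features by a kernel measure of dependence, maximized over a family of kernels. Balasubramanian, Sriperumbudur and Lebanon (2013) justified this procedure with a deviation bound involving three empirical Rademacher chaos complexities, and deduced the sure screening property from it. We give a short, self-contained proof of their theorem, under the same assumptions and with better constants. A one-line identity makes the empirical complexities appear directly, so the deviation bound needs no ghost sample and only one concentration step. A few more lines give sure screening with no complexity term at all.

## 1 Introduction

When the number of features $p_n$ is exponentially large in a power of the sample size $n$, a common first step is to discard the features that show little marginal dependence on the response. Such a step has the *sure screening property* if it keeps every relevant feature with high probability. Fan and Lv (2008) proved this property for correlation screening, and Li et al. (2012) for distance correlation. Balasubramanian et al. (2013), henceforth BSL, proved it for *sup*-HSIC, the supremum of the Hilbert-Schmidt independence criterion (Gretton et al., 2005) over a kernel family. Their Theorem 4.1 is the subject of this paper.

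The difficulty is to bound an error uniformly over kernels by a complexity computed from the observed sample. The standard route (Bartlett and Mendelson, 2002; Sriperumbudur et al., 2009) passes through population quantities. First, the error is concentrated around its mean. Second, symmetrization with a ghost sample bounds that mean by an expected Rademacher average. Third, another concentration step returns to the observed average. Doing this for the joint law and both marginals takes six concentration steps, and gives exactly the constants $6$ and $162=3^2\cdot18$ of BSL. We compare with this derivation, since the appendix containing their key lemma was not available to us.

One shortcut is known: the first and third steps can be merged by concentrating the error minus the complexity (Bartlett et al., 2002; see also Koltchinskii, 2001). This still relies on a separate symmetrization inequality. The more recent bounds of Ni and Huo (2024) for HSIC are uniform over transformations of the data, which is a different setting.

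Our proof avoids population complexities altogether. Attach random signs to the observations, integrate out those with a minus sign, and average over the signs. The result is exactly half of the empirical process. Convexity then bounds the error, *for every sample*, by twice the observed Rademacher average plus one sub-Gaussian remainder. We also show that sure screening needs no uniform bound, because taking a supremum can only raise the score of a relevant feature.

The ingredients have precedents. Splitting a sum by signs and applying Jensen's inequality conditionally is a classical way to compare expectations of centered and symmetrized sums (de la Peña and Giné, 1999, Chapter 1). Fromont (2007) has a related comparison for bootstrap weights; see also Maillard and Saumard (2026). We use this device before taking the expectation over the sample. The passage from Rademacher averages to chaos complexities follows Ying and Campbell (2010) and Sriperumbudur et al. (2009). The division into one joint and two marginal terms is already visible in BSL's statement.

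Sections 2 and 3 recall the dependence measure and the screening rule. Section 4 states and proves the theorem, and Section 5 compares the proofs. The appendix proves the one textbook inequality that we use.

## 2 RKHS embedding of measures

Let $k$ be a bounded measurable kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$. The embedding of a finite signed measure $\nu$ into $\mathcal H$ has norm

$$\|\nu\|_k=\sup_{\|f\|_{\mathcal H}\le1}\int f\,d\nu=\Big(\iint k\,d\nu\,d\nu\Big)^{1/2}.$$

The first expression is a supremum of linear functionals. It therefore gives Jensen's inequality $\|\mathsf E\nu\|_k\le\mathsf E\|\nu\|_k$ for a random measure $\nu$, and likewise for suprema and sums of such seminorms. The second expression shows that, for a product kernel $k=k_{\mathcal X}k_{\mathcal Y}$ and a product measure $\alpha\beta$ on $\mathcal X\times\mathcal Y$,

$$\|\alpha\beta\|_k=\|\alpha\|_{k_{\mathcal X}}\|\beta\|_{k_{\mathcal Y}}.\tag{1}$$

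Let $\mathcal K_{\mathcal X}$ and $\mathcal K_{\mathcal Y}$ be families of measurable kernels on $\mathcal X$ and $\mathcal Y$, and let $\mathcal K$ be the family of their products. Write $\nu^X,\nu^Y$ for the marginals of $\nu$. The *sup*-HSIC of a probability measure $\mathbb Q$ on $\mathcal X\times\mathcal Y$ is

$$\gamma(\mathbb Q)\stackrel{\rm def}{=}\sup_{k\in\mathcal K}\|\mathbb Q-\mathbb Q^X\mathbb Q^Y\|_k.$$

As BSL do implicitly, we take suprema over kernels to be measurable functions of the sample. This is automatic for countable families and for families depending continuously on a Euclidean parameter.

## 3 Screening via *sup*-HSIC

We observe $n$ independent copies $(x^{(i)},y^{(i)})$ of $(X,Y)$, where $X=(X_1,\dots,X_{p_n})$ has coordinates in $\mathcal X$ and $Y\in\mathcal Y$. Let $\omega_r$ be the value of $\gamma$ at the law of $(X_r,Y)$, and $\widehat\omega_r$ its value at the empirical law of the pairs $(x_r^{(i)},y^{(i)})$. Given $c>0$ and $\kappa\in[0,1/2)$, the procedure retains

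$$\widehat{\mathcal M}=\{r:\widehat\omega_r\ge cn^{-\kappa}\}.$$

The target is the set $\mathcal M$ of indices $r$ such that the conditional law of $Y$ given $X$ depends on $X_r$. We put $s_n=|\mathcal M|$.

## 4 Theoretical analysis

We work under the assumptions of BSL, with $0<A<\infty$:

**A1** $k_{\mathcal X}(x,x)\le A$ for all $k_{\mathcal X}\in\mathcal K_{\mathcal X}$ and $x\in\mathcal X$.

**A2** $k_{\mathcal Y}(y,y)\le A$ for all $k_{\mathcal Y}\in\mathcal K_{\mathcal Y}$ and $y\in\mathcal Y$.

**A3** $\omega_r\ge2cn^{-\kappa}$ for all $r\in\mathcal M$.

The only auxiliary result is the bounded differences inequality, Lemma 1 of the appendix. Below, $\rho_1,\dots,\rho_n$ are independent uniform signs, independent of the data, and $\mathsf E_\rho$ averages over them. We write $a_+=\max(a,0)$.

**Definition 1.** The Rademacher chaos complexity of a kernel family $\mathcal G$ at points $z_1,\dots,z_n$ is

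$$U_n(\mathcal G;\{z_i\})\stackrel{\rm def}{=}\mathsf E_\rho\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i<j}\rho_i\rho_j\,g(z_i,z_j)\Big|.$$

The complexity term of BSL is the random variable

$$\mathcal R_n\stackrel{\rm def}{=}\sqrt{8AU_n(\mathcal K_{\mathcal Y};\{y^{(i)}\})}+\max_r\Big(\sqrt{8U_n(\mathcal K;\{(x_r^{(i)},y^{(i)})\})}+\sqrt{8AU_n(\mathcal K_{\mathcal X};\{x_r^{(i)}\})}\Big).$$

**Theorem 4.1.** *Under **A1** and **A2**, for every $t\ge0$,*

$$\Pr\Big(\max_{1\le r\le p_n}|\widehat\omega_r-\omega_r|\ge\frac{\mathcal R_n+6A+t}{\sqrt n}\Big)\le p_n\exp\Big(-\frac{t^2}{72A^2}\Big).\tag{2}$$

*If **A3** holds as well, then*

$$\Pr\big(\mathcal M\subseteq\widehat{\mathcal M}\big)\ge1-s_n\exp\Big(-\frac{(cn^{1/2-\kappa}-2A)_+^2}{18A^2}\Big).\tag{3}$$

*Proof.* Fix $r$. Put $Z_i=(x_r^{(i)},y^{(i)})$, and let $\mathbb P$ be their common law and $\mathbb P_n$ their empirical law. Define the seminorm

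$$\|\nu\|\stackrel{\rm def}{=}\sup_{\mathcal K}\|\nu\|_k+\sqrt A\,\sup_{\mathcal K_{\mathcal X}}\|\nu^X\|_{k_{\mathcal X}}+\sqrt A\,\sup_{\mathcal K_{\mathcal Y}}\|\nu^Y\|_{k_{\mathcal Y}}.$$

For a probability measure, each of the three terms is at most $A$. For probability measures $\mathbb Q_1,\mathbb Q_2$ with difference $\nu$, we have $\mathbb Q_1^X\mathbb Q_1^Y-\mathbb Q_2^X\mathbb Q_2^Y=\nu^X\mathbb Q_1^Y+\mathbb Q_2^X\nu^Y$. So (1) and the triangle inequality give

$$|\gamma(\mathbb Q_1)-\gamma(\mathbb Q_2)|\le\|\mathbb Q_1-\mathbb Q_2\|.\tag{4}$$

*The identity.* Let $S=\sum_i\rho_i\delta_{Z_i}$. For fixed signs, let $\mathsf E_-$ integrate out the $Z_i$ with $\rho_i=-1$, keeping the others fixed. The $i$th term of $\mathsf E_-S$ is $\delta_{Z_i}$ if $\rho_i=1$ and $-\mathbb P$ if $\rho_i=-1$. Hence

$$n(\mathbb P_n-\mathbb P)=2\,\mathsf E_\rho\mathsf E_-S.\tag{5}$$

By (4), (5) and Jensen's inequality, every sample satisfies

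$$n|\widehat\omega_r-\omega_r|\le2\,\mathsf E_\rho\|S\|+2\Delta,\qquad\Delta\stackrel{\rm def}{=}\mathsf E_\rho\big(\mathsf E_-\|S\|-\|S\|\big).\tag{6}$$

*The first term.* Since $\|S\|_k^2\le nA^2+2\sum_{i<j}\rho_i\rho_jk(Z_i,Z_j)$, concavity of the square root gives

$$\mathsf E_\rho\sup_{\mathcal K}\|S\|_k\le\sqrt{nA^2+2nU_n(\mathcal K;\{Z_i\})}\le\sqrt n\Big(A+\sqrt{2U_n(\mathcal K;\{Z_i\})}\Big).$$

The same computation applies to $S^X$ and $S^Y$, with diagonal bound $A$ in place of $A^2$. Adding the three bounds with weights $1,\sqrt A,\sqrt A$ yields

$$2\,\mathsf E_\rho\|S\|\le\sqrt n\,(\mathcal R_n+6A).\tag{7}$$

*The remainder.* Changing one $Z_i$ changes $\|S\|$ by at most $6A$. Apply Jensen's inequality, and then Lemma 1 with the signs and the positively signed $Z_i$ held fixed:

$$\mathsf Ee^{\lambda\Delta}\le\mathsf E_\rho\mathsf E\,e^{\lambda(\mathsf E_-\|S\|-\|S\|)}\le e^{9nA^2\lambda^2/2}.$$

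Markov's inequality with $\lambda=t/(18A^2\sqrt n)$ gives $\Pr(2\Delta\ge t\sqrt n)\le e^{-t^2/(72A^2)}$. With (6), (7) and a union bound over $r$, this proves (2).

*Sure screening.* Let $r\in\mathcal M$ and $u=cn^{1/2-\kappa}-2A$. We may assume $u>0$. Of the $n^2$ point masses averaged in $\mathbb P_n^X\mathbb P_n^Y$, the $n$ diagonal ones have mean $\mathbb P$ and the others have mean $\mathbb P^X\mathbb P^Y$. Thus

$$\mathsf E\big(\mathbb P_n-\mathbb P_n^X\mathbb P_n^Y\big)=(1-1/n)\big(\mathbb P-\mathbb P^X\mathbb P^Y\big).$$

Jensen's inequality, the bound $\omega_r\le2A$ and **A3** now give

$$\mathsf E\widehat\omega_r\ge(1-1/n)\,\omega_r\ge2cn^{-\kappa}-2A/n\ge cn^{-\kappa}+u/\sqrt n.$$

By (4), changing one $Z_i$ changes $\widehat\omega_r$ by at most $6A/n$. So Lemma 1 gives $\Pr(\widehat\omega_r<cn^{-\kappa})\le e^{-u^2/(18A^2)}$, and a union bound over $\mathcal M$ proves (3). ∎

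By (3), sure screening holds for *every* uniformly bounded kernel family once $\log s_n=o(n^{1-2\kappa})$, with $A$ and $c$ fixed. The complexity of the family matters only for keeping irrelevant features out.

### 4.1 Recovering the original statement

BSL bound the probability of $\max_r|\widehat\omega_r-\omega_r|\ge cn^{-\kappa}$ by $6p_n\eta$, and the probability of $\mathcal M\not\subseteq\widehat{\mathcal M}$ by $O(s_n\eta)$, where

$$\eta=\exp\Big(-\frac{t^2}{162A^2}\Big),\qquad t=cn^{1/2-\kappa}-\mathcal R_n-6A.$$

Written in terms of $t\ge0$, their first bound is (2) with $6p_n$ in place of $p_n$ and $162$ in place of $72$. Their second follows from (3), whatever the value of $\mathcal R_n$, because $0\le t\le cn^{1/2-\kappa}-2A$.

If a fixed threshold is preferred, (2) gives, for every constant $R$,

$$\Pr\Big(\max_r|\widehat\omega_r-\omega_r|\ge cn^{-\kappa},\ \mathcal R_n\le R\Big)\le p_n\exp\Big(-\frac{(cn^{1/2-\kappa}-R-6A)_+^2}{72A^2}\Big).\tag{8}$$

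BSL apply their theorem to families for which $\mathcal R_n$ is bounded by a constant. For these, (8) recovers their range $\log p_n=o(n^{1-2\kappa})$.

One may also take $R=\mathsf E\mathcal R_n$ in (8) and drop the event $\mathcal R_n\le R$. Indeed $\mathsf E\Delta=0$, so (6) and (7) give $\sqrt n\,\mathsf E|\widehat\omega_r-\omega_r|\le\mathsf E\mathcal R_n+6A$. Lemma 1 applied to $-|\widehat\omega_r-\omega_r|$, followed by a union bound, then proves this version, even with $18$ in place of $72$.

The printed bound leaves two conventions implicit. The quantity $t$ must be nonnegative, and the random variable $\mathcal R_n$ belongs inside the probability, as in (2) and (8). The deviation bound is false without either convention, as the following example shows.

Let $n$ be even, $p_n=c=A=1$ and $\kappa=0$. Let $X,Y$ be independent and uniform on $\{1,\dots,2n^2\}$, so that $\omega_1=0$. Let both kernel families consist of all $f(z)f(z')$ with $f$ taking values $\pm1$. With probability at least $1/2$, the $x^{(i)}$ are distinct and so are the $y^{(i)}$. Choosing $f(x^{(i)})=g(y^{(i)})=(-1)^i$ then shows $\widehat\omega_1\ge1$, so the deviation probability is at least $1/2$. However:

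1. On these samples $\mathcal R_n=6\sqrt{n-1}$, so $t\to-\infty$ and $6\eta\to0$.
2. On constant samples, which have positive probability, $\mathcal R_n\le3\sqrt8$, so $t\to+\infty$ and again $6\eta\to0$.

## 5 Discussion

We proved the theorem of BSL from the identity (5), convexity and bounded differences. Table 1 compares this proof with the standard derivation.

| | Standard derivation | This paper |
|---|---|---|
| Ghost-sample symmetrizations | 3 | 0 |
| Concentration steps in the deviation bound | 6 | 1 |
| Passage through expected complexities | yes | no |
| Tail in the deviation bound | $6p_ne^{-t^2/(162A^2)}$ | $p_ne^{-t^2/(72A^2)}$ |
| Sure screening depends on $\mathcal R_n$ | yes | no |

Table 1: Ingredients and conclusions of the two proofs.

The standard derivation could itself be shortened by combining our seminorm with the merging device of Bartlett et al. (2002). It would still need a symmetrization inequality for the mean, and bounded differences for both the error and the complexity. In the proof of (2), the identity (5) replaces the former, and the only quantity concentrated is the norm of a sum with fixed signs. We have not tried to optimize the constants $72$ and $18$.

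## Appendix

**Lemma 1** (McDiarmid, 1989). *Let $h$ be a measurable function of $m\le n$ independent random variables, and suppose that changing one argument changes $h$ by at most $L>0$. Then, for all $\lambda,v\ge0$,*

$$\mathsf Ee^{\lambda(\mathsf Eh-h)}\le e^{n\lambda^2L^2/8}\qquad\text{and}\qquad\Pr(\mathsf Eh-h\ge v)\le e^{-2v^2/(nL^2)}.$$

*Proof.* The case $m=0$ is trivial. For $m=1$ (Hoeffding, 1963), the function $\psi(\lambda)=\log\mathsf Ee^{\lambda(\mathsf Eh-h)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of a law supported on an interval of length $L$, so it is at most $L^2/4$. Hence $\psi(\lambda)\le\lambda^2L^2/8$.

In general, let $g$ be the average of $h$ over its last argument. The case $m=1$, applied conditionally, gives $\mathsf Ee^{-\lambda h}\le e^{\lambda^2L^2/8}\,\mathsf Ee^{-\lambda g}$. The function $g$ has one argument fewer, the same mean and the same bound $L$, so iterating proves the first inequality. The second follows from Markov's inequality with $\lambda=4v/(nL^2)$. ∎
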